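# Passive control of RC networks: From element counts to sharp speed limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of resistors, capacitors and transformers that is terminated with resistors decays no faster than it does with its driving points short-circuited. We ask how much faster it can decay when the passive termination may also contain inductors or gyrators. However large the network, the asymptotic decay rate improves by a factor of at most $2k+1$ with $k$ inductors and no gyrators. With $k\ge1$ gyrators and no inductors, the factor is less than $\left(\frac21\cdot\frac43\cdots\frac{2k}{2k-1}\right)^2$. The second bound also holds for terminations that act through $k$ driving points and consist of any number of resistors, inductors and transformers. Each bound is attained or approached for suitably chosen networks. The results rest on a sharp inequality for matrices with positive semi-definite symmetric part, which bounds that part in terms of the spectral radius and the rank of the skew-symmetric part.

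## 1. Introduction

How much can a passive controller hurry a diffusive process? Heat flow and consensus algorithms can both be modelled by networks of resistors (R), capacitors (C) and transformers (T), and large networks of this kind settle slowly. Connecting resistors to the driving points helps, but the best such controller is a set of short circuits. To go faster while remaining passive, one must use inductors (L) or gyrators (G). For example, a critically damped series RLC circuit decays twice as fast as the same circuit with its inductor shorted.

Building on the realisation theory of Willems [15], Pates [12] classified networks by the types of element they contain. He showed that for several classes, $H_2$ and $H_\infty$ problems are solved by controllers that are themselves simple networks (see also [13]). We apply this classification to the controller, and ask what each type of element is worth. Our measure is the *speed-up*: the closed loop decay rate divided by the decay rate of the short-circuited process.

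Several earlier results bear on this question. Static reciprocal feedback has little power to assign the poles of an RC network [10, 6], whereas unrestricted non-reciprocal coupling can equalise the decay rates of a linear diffusion [9]. Closest to our setting, Calahan [4] studied the natural frequencies obtained by joining an RC one-port to an RL one-port. His condition restricts their arguments, and does not compare their size with a time scale of the process. The classical device of summing time constants does make such a comparison. It bounds the speed-up by the total number $n$ of reactive elements, which says little about a large process.

We show that there are limits that do not depend on the size of the process, and we find them exactly. Define

$$
w_n(r)=\prod_{1\le k\le\min\{r,\,n/2\}}\left(\frac{\sin(k\pi/n)}{\sin((k-\frac12)\pi/n)}\right)^{2},\qquad
w_\infty(r)=\prod_{k=1}^{r}\left(\frac{2k}{2k-1}\right)^{2}.
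\tag{1.1}
$$

The results are collected in Table 1.

**Table 1.** Supremum of the speed-up over RCT processes and controllers of the given type. Each value bounds the speed-up for every process. Reaching it requires a suitable process, with ideal transformers allowed.

| Controller | Restriction | Supremum | Attained? |
|---|---|---|---|
| RCT | none | $1$ | yes |
| RLCT | $n_L$ inductors | $2n_L+1$ | yes |
| RLT | $n_L$ inductors, $m$ driving points | $w_{2n_L+1}(m)$ | yes |
| RLT | $m\ge1$ driving points | $w_\infty(m)$ | no |
| RCTG | $n_G$ gyrators, $n$ capacitors in the closed loop | $w_n(n_G)$ | yes |
| RCTG | $n_G\ge1$ gyrators | $w_\infty(n_G)$ | no |

Thus one inductor is worth a factor of 3, and one gyrator a factor of 4. An arbitrarily large RL network acting through one driving point is also worth a factor of 4. The advantage of $r$ gyrators over $r$ inductors is $w_\infty(r)/(2r+1)$, which is the $r$-th partial product in Wallis' formula for $\pi/2$.

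The difficulty is that an element count constrains only the rank of the skew-symmetric part of the matrix describing the closed loop. Bendixson's theorem [2] locates the spectrum of a matrix using its symmetric part, and we need an estimate in the opposite direction. Estimates of this kind were given by Gohberg and Krein [5], Kahan [8] and Pokrzywa [14], who bound one Hermitian component of an operator using the spectrum and the size of the other component. We are not aware of an earlier estimate that uses only its rank.

Section 3 associates a matrix with each closed passive network, and proves two sharp inequalities for such matrices (Theorems 1 and 2). Section 4 turns these into a speed limit for arbitrary passive networks used as controllers (Theorem 3), and then establishes Table 1 (Theorems 4 and 5). The examples concern PID control and consensus.

## 2. Notation

The imaginary unit is $\mathrm j$. We write $M^*$ for the conjugate transpose of $M$, $\rho(M)$ for its spectral radius, and $[M,N]=MN-NM$. For Hermitian $M$, $\lambda_{\max}(M)$ is the largest eigenvalue, and $M\succeq0$ means that $M$ is positive semi-definite. A square matrix is *accretive* if $M+M^*\succeq0$. Empty products equal 1.

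For $1\le k\le n/2$, let

$$
q_{n,k}=\frac{\sin(k\pi/n)}{\sin((k-\frac12)\pi/n)}=\cos\frac{\pi}{2n}+\sin\frac{\pi}{2n}\,\cot\frac{(2k-1)\pi}{2n}.
$$

These numbers exceed 1 and decrease with $k$. Since $\theta\cot\theta$ is decreasing, they increase with $n$, with limit $2k/(2k-1)$. Hence $w_n(r)$ is non-decreasing in $n$ and $r$, and converges to $w_\infty(r)$, from strictly below if $r\ge1$. The identities

$$
\prod_{k=1}^{n-1}\sin\frac{k\pi}{n}=n2^{1-n},\qquad \prod_{k=1}^{n}\sin\frac{(2k-1)\pi}{2n}=2^{1-n}
$$

show that $w_n(r)=n$ when $r\ge\lfloor n/2\rfloor$. Wallis' formula gives $w_\infty(r)<\pi(r+\frac12)$.

## 3. Time Constant Matrices of Passive Networks

This section reduces the study of natural frequencies to a question about accretive matrices, and then answers that question. Section 4 uses only the model, the statements of Theorems 1 and 2, and Example 1.

### 3.1. Preliminaries on Modelling Passive Networks

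As in [12], we use reactance extraction. All wires, resistors, transformers and gyrators are collected in a box, and the capacitors and inductors are connected across its terminal pairs. Let $v$ and $i$ be the voltages across, and the currents into, the $p$ terminal pairs of such a box. We use three classical facts [1, 7].

- **(B1)** The admissible pairs $(v,i)$ form a $p$-dimensional subspace of $\mathbb R^{2p}$.
- **(B2)** On this subspace, $v^{\mathsf T}i\ge0$.
- **(B3)** On this subspace, the skew-symmetric form $v^{\mathsf T}i'-v'^{\mathsf T}i$ has rank at most twice the number of gyrators.

The last two follow from Tellegen's theorem. In (B3), resistors and transformers contribute nothing to the form, and each gyrator contributes a form of rank at most two.

For each reactive element, scale the corresponding terminal variables by setting

$$
(x_k,f_k)=\begin{cases}(\sqrt{C_k}\,v_k,\ i_k/\sqrt{C_k})&\text{for a capacitor,}\\[2pt]
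(\sqrt{L_k}\,i_k,\ v_k/\sqrt{L_k})&\text{for an inductor.}\end{cases}
$$

The element laws become $\frac{d}{dt}x=-f$. Call a network *closed* if it has no driving points. A number $s\in\mathbb C$ is a *natural frequency* of a closed network if its equations have a solution proportional to $e^{st}$ with $x\ne0$.

Suppose that a closed network has $n$ reactive elements, and that 0 is not a natural frequency. Then $f=0$ forces $x=0$. By (B1), the constraint imposed by the box is therefore

$$
x=Tf,\qquad f\in\mathbb R^n,
$$

for some real matrix $T$, which we call the *time constant matrix*. It is accretive by (B2), and the natural frequencies are the numbers $-1/\mu$, where $\mu$ is a non-zero eigenvalue of $T$. We allow $T$ to be singular, so the capacitor voltages and inductor currents need not be independent.

If there are no gyrators, (B3) says that $\Sigma T$ is symmetric, where $\Sigma$ is diagonal with $+1$ for each capacitor and $-1$ for each inductor. Listing the capacitors first, this gives

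$$
T=\begin{bmatrix}R_C&N\\-N^{\mathsf T}&R_L\end{bmatrix},\qquad R_C\succeq0,\quad R_L\succeq0.
\tag{3.1}
$$

### 3.2. Accretive Matrices with a Low Rank Skew Part

For an accretive matrix, taking traces shows that the largest eigenvalue of the symmetric part is at most $n\rho(T)$. The following theorem gives the exact constant when the rank of the skew part is prescribed.

**Theorem 1.** *If $T\in\mathbb R^{n\times n}$ is accretive and $\operatorname{rank}(T-T^{\mathsf T})\le2r$, then*

$$
\lambda_{\max}\left(\tfrac12(T+T^{\mathsf T})\right)\le w_n(r)\,\rho(T).
$$

*For all integers $n\ge1$ and $r\ge0$, equality holds for some such $T$ with all eigenvalues equal to 1.*

We describe the matrices that give equality before turning to the proof. Triangular Toeplitz matrices and their continuous analogues play a similar extremal role in [5, 8].

**Example 1.** We may assume that $2r\le n$, since increasing $r$ beyond $\lfloor n/2\rfloor$ does not change $w_n(r)$. Let

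$$
\Phi(z)=\prod_{k=1}^{r}\frac{1-2z\cos(2k\pi/n)+z^2}{1-2z\cos((2k-1)\pi/n)+z^2}.
$$

This function has $2r$ simple poles, all of them roots of $z^n=-1$. It satisfies $\Phi(0)=1$ and $\Phi(1/z)=\Phi(z)$. Consequently

$$
p(z)=(\Phi(z)-1)(1+z^n)=\sum_{k=1}^{n-1}p_kz^k,\qquad p_k=p_{n-k}.
$$

Let $S$ be the nilpotent $n\times n$ shift matrix, and set $T=I+p(S)$. Every eigenvalue of $T$ equals 1.

The orthogonal matrices $S_\pm=S\pm(S^{\mathsf T})^{n-1}$ have the $n$-th roots of $\pm1$ as simple eigenvalues. They satisfy $S_\pm^k=S^k\pm(S^{\mathsf T})^{n-k}$ for $1\le k<n$. The symmetry of the coefficients of $p$ therefore gives

$$
T-T^{\mathsf T}=p(S_-),\qquad \tfrac12(T+T^{\mathsf T})=I+\tfrac12p(S_+)=\Phi(S_+).
$$

Among the roots of $z^n=-1$, $p$ is non-zero exactly at the poles of $\Phi$. Hence $T-T^{\mathsf T}$ has rank $2r$. The eigenvalues of the symmetric part are

$$
\Phi(e^{2\pi\mathrm jl/n})=\prod_{k=1}^r\frac{\cos(2l\pi/n)-\cos(2k\pi/n)}{\cos(2l\pi/n)-\cos((2k-1)\pi/n)},\qquad 0\le l\le n/2.
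$$

These equal $w_n(r)$ for $l=0$, vanish for $1\le l\le r$, and lie in $(0,1]$ for $l>r$. So $T$ is accretive and gives equality in Theorem 1.

This matrix can also be put in the form (3.1). Let $\Pi$ reverse the order of the coordinates. Since $T$ is Toeplitz, $\Pi T\Pi=T^{\mathsf T}$. In an orthonormal eigenbasis of $\Pi$, with the $+1$ eigenvectors first, $T$ has the form (3.1) with $R_L$ of size $\lfloor n/2\rfloor$ and $\operatorname{rank}N=r$. The eigenvector for $l=0$ is the vector of ones, which is fixed by $\Pi$. Hence $\lambda_{\max}(R_C)=w_n(r)$.

**Remark 1.** Two tools are used in the proofs of both Theorems 1 and 2.

The first is the Fritz John multiplier rule [11]. Suppose that a smooth function $\varphi$ has a local maximum subject to finitely many smooth constraints $g_k\le0$ and $h_l=0$. Then there are multipliers $\eta_0\ge0$, $\eta_k\ge0$ and $\nu_l\in\mathbb R$, not all zero, such that at the maximiser

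$$
\eta_0\nabla\varphi=\sum_k\eta_k\nabla g_k+\sum_l\nu_l\nabla h_l.
$$

No constraint qualification is needed.

The second is a way to split a matrix. If $Z$ is accretive and $Zx=0$, then $x^*(Z+Z^*)x=0$, and so $Z^*x=0$. The kernel and range of $Z$ are therefore orthogonal complements. If $Z$ commutes with $T$, both are invariant under $T$. So *if $T$ commutes with a non-zero singular accretive matrix, then $T$ is an orthogonal direct sum of two smaller matrices.*

*Proof of Theorem 1.* Equality was established in Example 1. For the inequality it is convenient to allow complex matrices. Let $\mathcal T_n$ be the set of $T=X+\mathrm jY\in\mathbb C^{n\times n}$, with $X$ and $Y$ Hermitian, such that

- $X\succeq0$;
- $Y$ has at most $r$ positive and at most $r$ negative eigenvalues;
- $\rho(T)\le1$.

For real $T$ the spectrum of $Y$ is symmetric about zero. After scaling, it therefore suffices to prove that $\lambda_{\max}(X)\le w_n(r)$ on $\mathcal T_n$. We use induction on $n$, the case $n=1$ being clear.

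The set $\mathcal T_n$ is closed and invariant under unitary similarity. It is also bounded, because in upper triangular form $|T_{kk}|\le1$, and $|T_{kl}|=2|X_{kl}|\le2$ for $k<l$. Choose an upper triangular $T\in\mathcal T_n$ that maximises $\lambda=\lambda_{\max}(X)$, and a unit vector $e$ with $Xe=\lambda e$. Since $I\in\mathcal T_n$, we have $\lambda\ge1$.

If $T$ splits as in Remark 1, both summands inherit the three conditions, and $\lambda$ is attained on one of them. The result then follows by induction. We may therefore assume that $T$ does not split. Taking $Z=T$ in Remark 1 shows that $T$ is invertible.

*Step 1: the maximiser commutes with a matrix whose Hermitian part has rank one.* For $P,Q\in\mathbb C^{n\times n}$, let

$$
\tilde T=PXP^*+\mathrm jQYQ^*.
$$

Consider maximising $e^*PXP^*e$ subject to $\tilde T_{kl}=0$ for $k>l$, and $\frac12(|\tilde T_{kk}|^2-1)\le0$ for all $k$. Every feasible $\tilde T$ lies in $\mathcal T_n$, so $P=Q=I$ is a maximiser.

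The multiplier rule gives $\eta_0\ge0$ and an upper triangular matrix $\Lambda$, with $\Lambda_{kk}=\eta_k\overline{T_{kk}}$ and $\eta_k\ge0$, such that

$$
\eta_0\,e^*\,\delta X\,e=\operatorname{Re}\operatorname{tr}\big(\Lambda(\delta X+\mathrm j\,\delta Y)\big)
$$

for all $\delta X=\delta P\,X+X\,\delta P^*$ and $\delta Y=\delta Q\,Y+Y\,\delta Q^*$. Since every $T_{kk}$ is non-zero, $\eta_0$ and $\Lambda$ are not both zero.

Write $\Lambda=V+\mathrm jW$ with $V$ and $W$ Hermitian. The right-hand side above equals $\operatorname{tr}(V\delta X)-\operatorname{tr}(W\delta Y)$. As $\delta P$ and $\delta Q$ are arbitrary, $X(V-\eta_0ee^*)=0$ and $YW=0$. Taking adjoints as well,

$$
XV=VX=\eta_0\lambda\,ee^*,\qquad YW=WY=0.
\tag{3.2}
$$

In particular $\Lambda\ne0$, since otherwise $\eta_0$ would vanish too. With $H=VY+WX$, (3.2) gives

$$
\Lambda T=\eta_0\lambda\,ee^*+\mathrm jH,\qquad T\Lambda=\eta_0\lambda\,ee^*+\mathrm jH^*.
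$$

The commutator $[\Lambda,T]=\mathrm j(H-H^*)$ is Hermitian. It is also strictly upper triangular, and so it is zero.

Thus $H$ is Hermitian, and $Z=\Lambda T$ is a non-zero accretive matrix that commutes with $T$. By Remark 1, $Z$ is invertible. Its eigenvalues $a_l=\eta_l|T_{ll}|^2$ are therefore real and positive. Their sum is $\eta_0\lambda$, so after rescaling the multipliers,

$$
Z=ee^*+\mathrm jH.
$$

*Step 2: reduction to a scalar rational function.* We have $[Z,T]=0$ and $[ee^*,X]=0$. Separating Hermitian and skew-Hermitian parts gives

$$
[H,Y]=0,\qquad [H,X]=-[ee^*,Y].
\tag{3.3}
$$

For $\zeta$ outside the spectrum of $H$, define

$$
u(\zeta)=(\zeta I-H)^{-1}e,\qquad b(\zeta)=e^*u(\zeta),\qquad F(\zeta)=\lambda+e^*Yu(\zeta).
$$

By (3.3),

$$
(\zeta I-H)Xu=Xe+[ee^*,Y]u=Fe-bYe.
$$

Since $Y$ commutes with $H$, multiplying by $(\zeta I-H)^{-1}$ gives

$$
\big(X+b(\zeta)Y\big)u(\zeta)=F(\zeta)u(\zeta).
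\tag{3.4}
$$

So $F(\zeta)$ is an eigenvalue of $X$ when $b(\zeta)=0$, and an eigenvalue of $T$ when $b(\zeta)=\mathrm j$. Both sets of points can be located from

$$
\prod_{l=1}^n(\zeta+\mathrm ja_l)=\det(\zeta I+\mathrm jZ)=\det(\zeta I-H)\,\big(1+\mathrm jb(\zeta)\big).
\tag{3.5}
$$

Let $a=\max_la_l$. By (3.5), $b(-\mathrm ja)=\mathrm j$, and hence

$$
|F(-\mathrm ja)|\le1.
\tag{3.6}
$$

For real $\zeta$, put $\beta_l(\zeta)=\arg(\zeta+\mathrm ja_l)\in(0,\pi)$ and $\beta=\sum_l\beta_l$. The function $\beta$ decreases strictly from $n\pi$ to 0, and $\beta(-\zeta)=n\pi-\beta(\zeta)$. Define

$$
\infty=z_0>h_1>z_1>\dots>h_n>z_n=-\infty
$$

by $\beta(h_k)=(k-\frac12)\pi$ and $\beta(z_k)=k\pi$. The real part of (3.5) shows that the $h_k$ are the eigenvalues of $H$. The imaginary part shows that $b(z_k)=0$ for $0<k<n$. Since $X\succeq0$, (3.4) gives

$$
F(z_k)\ge0\quad(0<k<n),\qquad F(\pm\infty)=\lambda>0.
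\tag{3.7}
$$

The eigenvalues of $H$ are distinct, so $Y$ is diagonal in an eigenbasis of $H$. Therefore

$$
F(\zeta)=\lambda+\sum_{k=1}^n\frac{d_k}{\zeta-h_k},
$$

where the $d_k$ are real, at most $r$ are positive, and at most $r$ are negative.

*Step 3: the zeros of $F$.* If $d_k>0$, then $F$ tends to $-\infty$ immediately to the left of $h_k$. By (3.7), it has a zero in $[z_k,h_k)$. If $d_k<0$, it similarly has a zero in $(h_k,z_{k-1}]$. In either case, let $t_k$ be the zero in that interval closest to $h_k$.

Two of these zeros can coincide only if $t_k=t_{k+1}=z_k$. In that event $F$ is negative on both sides of $z_k$, so the zero is at least double. We have thus found as many zeros as $F$ has poles, and

$$
F(\zeta)=\lambda\prod_{d_k\ne0}\frac{\zeta-t_k}{\zeta-h_k}.
$$

With (3.6), this yields

$$
\lambda\le\prod_{d_k\ne0}\phi_k,\qquad \phi_k=\frac{|h_k+\mathrm ja|}{|t_k+\mathrm ja|}.
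\tag{3.8}
$$

*Step 4: estimating the factors.* If $h_k=0$, or if $h_k>0$ and $d_k<0$, then $\phi_k\le1$.

Suppose that $h_k>0$ and $d_k>0$. Since $\beta(0)=n\pi/2$, we have $2k\le n$, and so $0\le z_k\le t_k<h_k$. Put

$$
c=\frac{|z_k+\mathrm ja|}{|h_k+\mathrm ja|}<1,
$$

so that $\phi_k\le1/c$. Because $a_l\le a$,

$$
\frac{\sin\beta_l(h_k)}{\sin\beta_l(z_k)}=\left(\frac{z_k^2+a_l^2}{h_k^2+a_l^2}\right)^{1/2}\le c\qquad\text{for every }l.
$$

All the angles here lie in $(0,\pi/2]$. Hence $\beta_l(h_k)\le\psi(\beta_l(z_k))$, where $\psi(\theta)=\arcsin(c\sin\theta)$. The function $\psi$ is concave on $[0,\pi/2]$, since $\psi'\ge0$ and

$$
\psi'(\theta)^2=1-\frac{1-c^2}{1-c^2\sin^2\theta}
$$

is decreasing. Averaging over $l$ and using Jensen's inequality gives $(k-\frac12)\pi/n\le\psi(k\pi/n)$. Taking sines, we obtain $\phi_k\le1/c\le q_{n,k}$.

The reflection $\zeta\mapsto-\zeta$ deals with $h_k<0$. It gives $\phi_k\le1$ if $d_k>0$, and $\phi_k\le q_{n,n+1-k}$ if $d_k<0$.

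On each side of the origin, then, at most $r$ factors in (3.8) exceed 1, and they are bounded by numbers $q_{n,k}$ with distinct indices $k\le n/2$. Since $q_{n,k}$ decreases with $k$, it follows that $\lambda\le w_n(r)$. ∎

### 3.3. Time Constant Matrices of Reciprocal Networks

When $T$ has the form (3.1), the dimension in Theorem 1 can be replaced by a number that depends only on the size of $R_L$. In network terms, the capacitors no longer need to be counted.

**Theorem 2.** *Let $T\in\mathbb R^{n\times n}$ be as in (3.1), with $R_L$ of size $n_L<n$ and $\operatorname{rank}N\le r$. Then*

$$
\lambda_{\max}(R_C)\le w_{2n_L+1}(r)\,\rho(T).
$$

*Proof.* We use induction on $n$, for all $n_L$ at once. If $n\le2n_L+1$, the claim follows from Theorem 1, so suppose that $n>2n_L+1$.

The matrices of the given form with $\rho(T)\le1$ make up a compact set. Choose one that maximises $\lambda=\lambda_{\max}(R_C)$, and note that $\lambda\ge1$. Let $\Sigma=\operatorname{diag}(I,-I)$, partitioned as in (3.1), and let $\mathcal V$ be the space of real matrices $Z$ with $\Sigma Z\Sigma=Z^{\mathsf T}$. A matrix lies in $\mathcal V$ exactly when its symmetric part is block diagonal and its skew part is block off-diagonal.

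It suffices to find a non-zero singular accretive $Z\in\mathcal V$ that commutes with $T$. For such a matrix, $\ker Z=\ker Z^{\mathsf T}$ is invariant under $\Sigma$. The two summands from Remark 1 therefore have the form (3.1), with no increase in $n_L$ or $r$. One of them attains $\lambda$, and the induction hypothesis applies to it.

If $T$ is singular, take $Z=T$. Otherwise write $T=X+J$, with $X$ symmetric and $J$ skew. Choose a unit vector $e$ with $\Sigma e=e$ and $Xe=\lambda e$. Consider maximising $e^{\mathsf T}PXP^{\mathsf T}e$ subject to

$$
PXP^{\mathsf T}+QJQ^{\mathsf T}=\exp(\Omega)\,T\exp(-\Omega).
$$

Here $P$ and $Q$ are real and block diagonal, and $\Omega$ is real with $\Sigma\Omega\Sigma=-\Omega^{\mathsf T}$. Both sides of the constraint lie in $\mathcal V$. The left side has the required form and the right side has spectral radius at most 1. Hence $(P,Q,\Omega)=(I,I,0)$ is a maximiser.

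The space $\mathcal V$ is closed under transposition, so each linear functional on it has the form $\operatorname{tr}(\Lambda\,\cdot\,)$ with $\Lambda\in\mathcal V$. The multiplier rule gives $\eta_0\ge0$ and $\Lambda\in\mathcal V$, not both zero, such that

$$
\eta_0\,e^{\mathsf T}\delta X\,e=\operatorname{tr}\big(\Lambda(\delta X+\delta J-[\Omega,T])\big).
$$

This holds for all $\Omega$ as above, and for all $\delta X=\delta P\,X+X\,\delta P^{\mathsf T}$ and $\delta J=\delta Q\,J+J\,\delta Q^{\mathsf T}$ with $\delta P$ and $\delta Q$ block diagonal.

The choice $\Omega=[T,\Lambda]^{\mathsf T}$, $\delta P=\delta Q=0$ is allowed, and shows that $[T,\Lambda]=0$. Write $\Lambda=V+W$ with $V$ symmetric and $W$ skew. The matrices $X(V-\eta_0ee^{\mathsf T})$ and $JW$ are block diagonal, so varying $\delta P$ and $\delta Q$ shows that both vanish. As before, this implies that $\Lambda\ne0$.

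The matrix $Z=\Lambda T$ is now non-zero and commutes with $T$. It lies in $\mathcal V$, because it is a product of commuting elements of $\mathcal V$. Moreover,

$$
Z=\eta_0\lambda\,ee^{\mathsf T}+(VJ+WX).
$$

The bracketed term is the block off-diagonal part of $Z$. It is therefore skew and has rank at most $2n_L$. So $Z$ is accretive and has rank at most $2n_L+1<n$, as required. ∎

## 4. Speed Limits for the Passive Control of RCT Networks

We now return to control. By a *process* we mean an RCT network with $m\ge1$ driving points that, when these are all short-circuited, has at least one natural frequency and none at zero. The time constant matrix $T_0$ of the short-circuited process is symmetric and positive semi-definite. Its slowest natural frequency is $-\alpha_0$, where

$$
\alpha_0=1/\lambda_{\max}(T_0).
$$

For a one-port without hidden modes, $-\alpha_0$ is the zero of the impedance closest to the origin.

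A *controller* is a network of resistors, inductors, capacitors, transformers and gyrators, also with $m$ driving points. The two are joined port by port. That is, if the process has driving point variables $(v,i)$, then those of the controller are $(v,-i)$.

**Problem 1.** Given a process and $\sigma>0$, find a controller such that every natural frequency $s$ of the interconnection satisfies $\operatorname{Re}s\le-\sigma\alpha_0$.

Our first result applies to every controller. It bounds the modulus of a natural frequency, and hence also the values of $\sigma$ for which that controller solves Problem 1.

**Theorem 3.** *Let a process with $m$ driving points be connected to a controller with $n_L$ inductors, $n_C$ capacitors and $n_G$ gyrators. Let $n$ be the number of reactive elements in the interconnection, and put*

$$
r=n_G+\min\{n_L,\ m+n_C\}.
$$

*Then:*

1. *The interconnection has a natural frequency $s$ with $|s|\le w_n(r)\,\alpha_0<\pi(r+\frac12)\,\alpha_0$.*
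2. *If $n_G=0$, it has a natural frequency $s$ with $|s|\le w_{2n_L+1}(r)\,\alpha_0$.*

*Proof.* If 0 is a natural frequency there is nothing to prove. Otherwise let $T$ be the time constant matrix of the interconnection, with the capacitors of the process listed first.

*Step 1: the symmetric part of $T$ is large.* Let $f_0$ be a unit eigenvector of $T_0$ with eigenvalue $1/\alpha_0$. The process box admits the values $f_0$ and $x_0=f_0/\alpha_0$, together with zero driving point voltages and some currents $i_0$.

Now take a solution of the constraints of the interconnected boxes with $f=(f_0,0)$. Let $x_1$ be the process part of $Tf$, and let $(v,i)$ be the driving point variables of the process. Applying (B3) to these two solutions for the process box gives

$$
x_1^{\mathsf T}f_0+v^{\mathsf T}i_0=x_0^{\mathsf T}f_0.
$$

Applying (B2) to their difference gives $v^{\mathsf T}(i-i_0)\ge0$. The controller part of $f$ is zero, so (B2) for the controller box gives $-v^{\mathsf T}i\ge0$. Adding these inequalities shows that $-v^{\mathsf T}i_0\ge0$. Therefore

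$$
f^{\mathsf T}Tf=x_1^{\mathsf T}f_0\ge1/\alpha_0.
\tag{4.1}
$$

*Step 2: the skew part of $T$ has low rank.* To each group of terminal pairs, associate the form $\sum_k(v_ki_k'-v_k'i_k)$ on the solutions of the interconnected box constraints. Its rank is at most twice the size of the group. Denote these forms by

- $\omega_0$ for the capacitors of the process;
- $\omega_P$ for the driving points of the process;
- $\omega_C$ and $\omega_L$ for the capacitors and inductors of the controller.

By (B3), $\omega_0+\omega_P=0$, and $\gamma=\omega_C+\omega_L-\omega_P$ has rank at most $2n_G$. From the definition of $x$ and $f$,

$$
f^{\mathsf T}(T^{\mathsf T}-T)f'=\omega_0+\omega_C-\omega_L=\gamma-2\omega_L=2\omega_C-2\omega_P-\gamma.
$$

The last two expressions show that $\operatorname{rank}(T-T^{\mathsf T})\le2r$.

Theorem 1 and (4.1) now give $\rho(T)\ge1/(w_n(r)\alpha_0)$, which proves (1). If $n_G=0$, then $T$ has the form (3.1) with $\operatorname{rank}N\le r$. The vector in (4.1) is supported on capacitors, so $\lambda_{\max}(R_C)\ge1/\alpha_0$. Theorem 2 then gives (2). ∎

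**Remark 2.** Problem 1 concerns the asymptotic rate of decay. If $T$ is invertible and the interconnection is stable, then $\int_0^\infty x\,dt=Tx(0)$. By (4.1), no passive controller can reduce $\int_0^\infty x(0)^{\mathsf T}x(t)\,dt$ below its short-circuit value when the process starts in its slowest short-circuit mode and the controller starts at rest. A speed-up therefore shortens the tail of this response without reducing its area.

### 4.1. RLT and RLCT Controllers

We first consider reciprocal controllers. If the controller has no capacitors, the number of driving points limits what its inductors can achieve. If capacitors are allowed, the best speed-up depends only on the number of inductors.

**Theorem 4.** *Let $m\ge1$, $n_L\ge0$ and $\sigma>0$. The following are equivalent:*

1. *For some process with $m$ driving points, Problem 1 is solved by an RLT controller with at most $n_L$ inductors.*
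2. *$\sigma\le w_{2n_L+1}(m)$.*

*The same equivalence holds with RLCT in place of RLT, and $2n_L+1$ in place of $w_{2n_L+1}(m)$.*

For one driving point, the limit in (2) is $4\cos^2(\pi/(4n_L+2))$. The proof follows two examples.

**Example 2.** Let the process be a unit resistor in series with a unit capacitor, so that $\alpha_0=1$. Put $n=2n_L+1$, and let $E$ and $O$ be the even and odd parts of $(1+s/n)^n$. The function

$$
E(s)/O(s)=\coth\big(n\operatorname{artanh}(s/n)\big)
$$

is strictly proper. Its poles are $\mathrm jn\tan(l\pi/n)$ for $|l|\le n_L$, with residues $\sec^2(l\pi/n)$. Its Foster expansion is therefore

$$
\frac{E(s)}{O(s)}=\frac1s+\sum_{l=1}^{n_L}\frac{L_ls}{L_lC_ls^2+1},\qquad
L_l=\frac{2}{n^2\sin^2(l\pi/n)},\quad C_l=\frac{\cos^2(l\pi/n)}{2}.
$$

Take as the controller the series connection of $n_L$ parallel LC circuits with these values. The loop impedance is $1+E/O$, so the characteristic polynomial is proportional to $E+O$. All $n$ natural frequencies equal $-(2n_L+1)$. Such coalescence of roots is familiar from other problems of optimising decay rates [3].

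This process also shows that passivity is essential. A resistance of $\varepsilon-1<0$ gives the decay rate $1/\varepsilon$ without any inductors.

**Example 3.** Suppose that a PID controller measures the driving point voltages and sets the currents according to

$$
i=-(K_P+K_I/s+K_Ds)\,v,
$$

with symmetric positive semi-definite gains. This is an RLCT network with $\operatorname{rank}K_I$ inductors, so its speed-up is at most $2\operatorname{rank}K_I+1$. In a single loop, no choice of non-negative gains gives a decay rate above $3\alpha_0$, whatever the order of the process.

For the impedance $(s+1)/s$, the gains $K_P=0$, $K_I=27/8$ and $K_D=1/8$ give the characteristic polynomial $(s+3)^3$. The factor 3 is therefore attained.

*Proof of Theorem 4.* (1) ⇒ (2): This follows from Theorem 3(2) and the monotonicity of $w$. In the RLT case $r\le m$, and in the RLCT case $w_{2n_L+1}(r)\le2n_L+1$.

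(2) ⇒ (1): Example 2 settles the RLCT case, with any additional driving points left unused. It also settles the RLT case when $n_L=0$.

For the remaining case, take the matrix from Example 1 with $n=2n_L+1$ and $r=\min\{m,n_L\}$, written in the form (3.1). Factor $N=-B_CB_L^{\mathsf T}$, where both factors have $m$ columns. Let the process consist of unit capacitors and the box

$$
x_C=R_Cf_C+B_Cv,\qquad i=-B_C^{\mathsf T}f_C.
\tag{4.2}
$$

This box is an ideal transformer with turns ratio matrix $\begin{bmatrix}R_C^{1/2}&B_C\end{bmatrix}$, with the first group of secondary windings terminated in unit resistors. Setting $v=0$ shows that $T_0=R_C$, and so $1/\alpha_0=w_{2n_L+1}(m)$.

Let the controller consist of $n_L$ unit inductors and the box

$$
x_L=R_Lf_L-B_Li,\qquad v=-B_L^{\mathsf T}f_L.
$$

This is built in the same way, with the roles of currents and voltages exchanged. Eliminating $v$ and $i$ shows that the interconnection has the time constant matrix (3.1). All of its natural frequencies equal $-1=-w_{2n_L+1}(m)\,\alpha_0$. ∎

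### 4.2. Controllers with Gyrators

A gyrator terminated in a capacitor behaves as an inductor, so a gyrator is worth at least as much as an inductor. The next theorem shows that over large processes it is worth strictly more, and that the controller needs no dynamics to realise this advantage.

**Theorem 5.** *Let $n\ge1$, $n_G\ge1$, $m\ge2n_G$ and $\sigma>0$. The following are equivalent:*

1. *For some process with $m$ driving points, Problem 1 is solved by an RCTG controller with at most $n_G$ gyrators, and the interconnection has at most $n$ capacitors.*
2. *Statement (1) holds with a controller made only of gyrators and wires.*
3. *$\sigma\le w_n(n_G)$.*

The bound (3) follows from (1) for every $m$. The assumption $m\ge2n_G$ is used only to attain it.

**Example 4.** Consider $\ell\ge2$ agents running the consensus algorithm on a path with unit weights. The electrical model is a line of grounded unit capacitors joined by unit resistors. Place a driving point across the first capacitor. Short-circuiting it leaves a grounded Laplacian, whose smallest eigenvalue is

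$$
\alpha_0=4\sin^2\frac{\pi}{4\ell-2}<\frac{\pi^2}{(2\ell-1)^2}.
$$

By Theorem 3, every controller gives a decay rate below

$$
\frac{\pi^3\left(n_L+n_G+\frac12\right)}{(2\ell-1)^2}.
$$

A rate of order $1/\ell$ thus requires a number of inductors or gyrators that grows at least linearly in $\ell$. An RLT controller cannot improve on the order $1/\ell^2$, however many inductors it has.

*Proof of Theorem 5.* (2) ⇒ (1): A network of gyrators and wires is an RCTG network.

(1) ⇒ (3): Apply Theorem 3(1) with $n_L=0$.

(3) ⇒ (2): Take $T$ from Example 1 with $r=\min\{n_G,\lfloor n/2\rfloor\}$, and write $T=X+J$ with $X$ symmetric and $J$ skew. Since $J$ has rank $2r\le m$, it factors as

$$
J=B\Gamma B^{\mathsf T},\qquad
\Gamma=\begin{bmatrix}0&I_r&0\\-I_r&0&0\\0&0&0\end{bmatrix}\in\mathbb R^{m\times m}.
$$

Use the process (4.2) with $R_C=X$ and $B_C=B$. It has $n$ capacitors, and $1/\alpha_0=w_n(n_G)$.

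The controller $v=-\Gamma i$ consists of $r$ gyrators, with the other driving points short-circuited. The interconnection has the time constant matrix $X+B\Gamma B^{\mathsf T}=T$. All of its natural frequencies therefore equal $-w_n(n_G)\,\alpha_0$. ∎

Theorems 4 and 5 give the attained entries of Table 1. The other two entries follow by letting $n_L$ and $n$, respectively, tend to infinity.

## 5. Conclusions

We have shown that:

1. for a real accretive $n\times n$ matrix whose skew part has rank at most $2r$, the largest eigenvalue of the symmetric part is at most $w_n(r)<\pi(r+\frac12)$ times the spectral radius, and $w_n(r)$ is the best constant;
2. the factor by which a passive network can accelerate an RCT process beyond its short-circuit rate is consequently limited by the controller's element counts and number of driving points, independently of the size of the process.

For the controller classes in Table 1 these limits are exact over the class of processes. We have not determined the best speed-up for an individual process, or the exact constant for controllers that contain both inductors and gyrators. Theorem 3 gives an upper bound in both cases.
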